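# Sparse Approximation on General Atomic Sets: Entropy Determines the Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every atomic set in $\mathbb R^n$ and up to polylogarithmic factors, how many atoms are needed to approximate all vectors with quasi-polynomially bounded coefficients. Counting gives a lower bound: if the atoms projected onto a $d$-dimensional subspace carry $h$ bits, then about $d/h$ atoms are necessary. We prove that this is the only obstruction, with no algebraic structure, incoherence or randomness assumed. The resulting sparsity can be exponentially smaller than the bound $\theta^{-2}$ that the analysis of greedy algorithms obtains from the atomic condition number $\theta$. For atomic sets with an irreducible symmetry group, the worst-case correlation $\theta$ can be replaced by the average correlation, while the conclusion still holds for every target. The main step shows that every vector is approximately a combination of $O(\log^2 n)$ points from the support of any isotropic subgaussian distribution. Our results concern the existence of sparse solutions and do not give an efficient algorithm.

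## 1 Background and Definitions

Many models are built by adding up a few simple pieces: coordinates in regression, sign patterns in quantization, or neurons in a shallow network. Atomic sets provide a common language for such models [CRPW12]. In this paper an atomic set is a compact subset $\mathcal A=-\mathcal A$ of the Euclidean unit ball of $\mathbb R^n$. Given a $\mu$-strongly concave, $L$-smooth function $f$, the associated sparse problem is

$$
(P)\qquad \max\ f\Big(\sum_{i=1}^r c_ia_i\Big)\quad\text{s.t.}\quad c_i\in\mathbb R,\ a_i\in\mathcal A .
$$

We ask how large $r$ must be for $(P)$ to come close to the unconstrained maximum for every such $f$.

Two general answers are known. If $\mathcal A$ spans, then $n$ atoms suffice. Alternatively, the greedy algorithm reaches relative error $\varepsilon$ with $O(\theta^{-2}(L/\mu)\log(1/\varepsilon))$ atoms [MZ93, LKTJ17, Zh19], where

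$$
\theta:=\min_{\|v\|=1}\max_{a\in\mathcal A}\langle v,a\rangle
$$

is what Zhang [Zh19] calls the atomic condition number. Maurey's sampling argument [Pi81] gives the same dependence on $\theta$.

Zhang showed that $\theta$ and its sparse refinement are both polynomially small for sign vectors and for orthogonal matrices. Nevertheless, his experiments on these two sets converged very quickly. He suggested that combinations of many such atoms might have much shorter representations. We identify the atomic sets on which all combinations do.

The natural obstruction comes from counting: a few atoms cannot describe all of $\mathbb R^n$ unless each carries many bits. Matching constructions are known in special situations, including designed or random dictionaries [JK09, MM18] and neurons evaluated on points in general position [Ba88, BELM20]. For algebraic varieties, the maximal rank is at most twice the generic rank [BT15]. Each of these arguments uses the structure of its atoms. In an arbitrary atomic set, an atom chosen to correct one part of the target can do uncontrolled damage elsewhere, and it is not evident that having many atoms is enough.

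We show that it is enough, provided that one counts in every projection. The proof has three components:

- a set supporting an isotropic subgaussian distribution approximates every vector with few terms (Section 3);
- short sums of atoms have entropy nearly proportional to the dimension (Section 4.1);
- a set with that much entropy supports a subgaussian distribution, after a change of coordinates (Section 4.2).

The first component builds on recent work on Talagrand's convexity problem [vH25, HST26], which writes subgaussian vectors as sums of Gaussians. We need the opposite direction, writing a Gaussian as a short combination of dependent copies of a given subgaussian vector.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $P_E$ for the orthogonal projection onto $E$, and $G,G',G_0,\dots$ for standard Gaussian vectors, which need not be independent. The Gaussian width of $K$ is $w(K):=\mathbb E\sup_{x\in K}\langle G,x\rangle$.

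## 2 Atomic Set Entropy and Optimal Sparsity

**Definition 2.1 (Universal Sparsity).** Let

$$
\Sigma(r,W):=\Big\{\sum_{i=1}^r c_ia_i:\ a_i\in\mathcal A,\ \sum_i|c_i|\le W\Big\}.
$$

The universal sparsity $r(\mathcal A,W)$ is the least $r$ such that every unit vector is within distance $1/2$ of $\Sigma(r,W)$.

The accuracy $1/2$ is immaterial. By repeatedly approximating the residual, every $x$ is within $\varepsilon\|x\|$ of

$$
\Sigma\big(r(\mathcal A,W)\lceil\log_2(1/\varepsilon)\rceil,\ 2W\|x\|\big).\tag{2.1}
$$

**Definition 2.2 (Entropy Ratio).** Let $H(S,\delta)$ be the base-two logarithm of the least number of closed balls of radius $\delta$ that cover $S$. The entropy ratio of $\mathcal A$ at resolution $\delta$ is

$$
s_\delta(\mathcal A):=\sup_{E\ne\{0\}}\frac{\dim E}{H(P_E\mathcal A,\delta)},
$$

where $E$ ranges over linear subspaces.

The ratio is finite exactly when $\delta<\theta$. In that case $1/\log_2(3/\delta)\le s_\delta\le n$. Our main result is the following.

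**Theorem 2.3.** *Let $\mathcal A\subset\mathbb R^n$ be any atomic set.*

*(a) Let $0<\delta\le1/2$ and $\ell:=\log_2(2n/\delta)$. Then, with $W=2^{\ell^C}$,*
$$r(\mathcal A,W)\le s_\delta(\mathcal A)\,\ell^{C}.$$

*(b) For every $W\ge1$ and $0<\delta\le1/(8W)$,*
$$r(\mathcal A,W)\ge c\,s_\delta(\mathcal A)/\log_2(2nW).$$

Thus, at quasi-polynomial resolution and coefficient size, universal sparsity and entropy ratio agree up to polylogarithmic factors. Part (a) is proved in Section 4. Part (b) is the counting argument.

*Proof of Theorem 2.3(b):* Suppose that $r=r(\mathcal A,W)$ is finite. Then $r\le n+1$ by Carathéodory's theorem. Fix $E$ and put $h=H(P_E\mathcal A,\delta)$. Every point of the unit ball of $E$ is within $1/2$ of $P_E\Sigma(r,W)$. If $h=0$, then by symmetry this set lies in the ball of radius $W\delta\le 1/8$, which is impossible. Hence $h\ge1$.

Replace each projected atom by the center of a covering ball, and round each coefficient to the nearest multiple of $1/(8r)$. Each operation moves a combination by at most $1/8$. So $(2^h(16rW+3))^r$ balls of radius $3/4$ cover the unit ball of $E$. Comparing volumes gives $\dim E\le Crh\log_2(2nW)$. $\blacksquare$

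Maurey's argument gives $r(\mathcal A,1/\theta)\le\lceil4\theta^{-2}\rceil$. By part (b), the bound in part (a) at $\delta=\theta/8$ therefore never exceeds $\theta^{-2}$ by more than logarithmic factors. It can be far smaller, as Table 1 will show.

### 2.1 Consequences for Sparse Optimization

**Corollary 2.4.** *Let $x^*$ be the unconstrained maximizer of $f$, let $0<\varepsilon\le1/2$, and suppose $s_\delta<\infty$. Some combination $x$ of at most $s_\delta\,\ell^C\log_2(L/(\mu\varepsilon))$ atoms satisfies*
$$f(x)-f(0)\ge(1-\varepsilon)\big(f(x^*)-f(0)\big).$$

*Proof:* By (2.1), choose $x$ with $\|x-x^*\|^2\le(\varepsilon\mu/L)\|x^*\|^2$. Smoothness gives $f(x^*)-f(x)\le\frac{\varepsilon\mu}{2}\|x^*\|^2$, and strong concavity gives $f(x^*)-f(0)\ge\frac\mu2\|x^*\|^2$. $\blacksquare$

The objectives $f(x)=-\|x-v\|^2$ and Theorem 2.3(b) show that the factor $s_\delta$ is necessary for solutions with bounded coefficients.

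Call $\mathcal A$ *irreducible* if the orthogonal maps preserving it have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. For such sets there is no need to examine projections.

**Corollary 2.5 (Irreducible Atomic Sets).** *Let $\mathcal A$ be irreducible and $0<\delta\le 1/2$. Then, with $W=2^{\ell^C}$,*
$$r(\mathcal A,W)\le\frac{n}{H(\mathcal A,\delta)}\,\ell^C.$$
*Suppose also that the atoms have unit norm, and let $\bar\theta:=\mathbb E\max_{a\in\mathcal A}\langle v,a\rangle$ for $v$ uniform on the sphere. Then for $0<\varepsilon\le 1/2$, every $x$ is within $\varepsilon\|x\|$ of a combination of at most*
$$\bar\theta^{-2}\,(\log_2 4n)^C\log_2(1/\varepsilon)$$
*atoms.*

*Proof:* Let $\dim E=d$, and let $g$ be a Haar-random symmetry of $\mathcal A$. Irreducibility gives $\mathbb EP_{gE}=(d/n)I$. By the matrix Chernoff inequality [Tr12], $m$ independent copies satisfy $\sum_iP_{g_iE}\succeq\frac{md}{2n}I$, except with probability $ne^{-md/8n}$. Fix such copies with $m=\lceil8(n/d)\ln2n\rceil$.

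Put $\delta'=\delta/\sqrt{8n}$ and cover each $P_{g_iE}\mathcal A=g_iP_E\mathcal A$ optimally by balls of radius $\delta'$. Two atoms that fall in the same ball for every $i$ are within $\delta$ of each other. Hence $H(\mathcal A,\delta)\le mH(P_E\mathcal A,\delta')$, and
$$s_{\delta'}\le Cn\ln(2n)/H(\mathcal A,\delta).$$
The first claim follows from Theorem 2.3(a).

For the second claim, averaging over an orbit shows $\bar\theta\ge\theta\ge n^{-1/2}$. Covering at radius $\bar\theta/2$ and taking a union bound gives $\bar\theta\le\bar\theta/2+C\sqrt{H(\mathcal A,\bar\theta/2)/n}$. So $H(\mathcal A,\bar\theta/2)\ge cn\bar\theta^2$, and the first claim and (2.1) apply. $\blacksquare$

Table 1 compares the two bounds. Its entries are derived in the appendix.

| Atomic set (normalized) | Dimension | $\theta^{-2}$ | Universal sparsity |
|---|---|---|---|
| Standard basis | $n$ | $n$ | $n$ |
| Sign vectors | $n$ | $n$ | $1$ |
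| $m\times m$ orthogonal matrices | $m^2$ | $m$ | $1$ |
| Transitive binary linear code of dimension $k$, with no repeated coordinate | $n$ | $n$ | $n/k$ |
| Functions $(-1)^{p}$ on $\mathbb F_2^m$ with $\deg p\le d$, for $d\ge1$ | $2^m$ | $2^m$ | $2^m/\binom{m}{\le d}$ |

*Table 1: Universal sparsity, up to factors polylogarithmic in the dimension.*

The second and third rows can also be obtained by hand, using binary expansions and the singular value decomposition. To our knowledge the last two rows are new.

## 3 Subgaussian Atomic Sets

A random vector $Z$ is *$b$-subgaussian* if $\mathbb Ee^{\langle u,Z\rangle}\le e^{b^2\|u\|^2/2}$ for all $u$. It is *isotropic* if $\mathbb EZZ^\top=I$. Together these force $b\ge1$.

**Theorem 3.1.** *Let $Z\in\mathbb R^n$ be finitely supported, isotropic and $b$-subgaussian. For every $y\in\mathbb R^n$ and $0<\varepsilon\le1/2$, there are*
$$r\le Cb^{10}\log^2(2nb)\log(1/\varepsilon)$$
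*points $z_i$ in the support of $Z$, and scalars $c_i$, such that*
$$\Big\|y-\sum_{i=1}^r c_iz_i\Big\|\le\varepsilon\|y\|,\qquad\sum_i|c_i|\le Cb^5\sqrt{\log(2nb)}\,\|y\|.$$

A greedy algorithm measures progress by the length of the residual, and one atom may shorten it by only a $1/n$ fraction. We instead keep the residual random and measure it in the convex order.

For integrable random vectors, write $R\le_{\rm cx}R'$ if $\mathbb E\phi(R)\le\mathbb E\phi(R')$ whenever $\phi$ is a maximum of finitely many affine functions. By monotone convergence the inequality then holds for every convex $\phi:\mathbb R^n\to\mathbb R$. In particular, $R\le_{\rm cx}\sigma G$ implies $\mathbb ER=0$ and $\mathbb E\|R\|\le\sigma\sqrt n$. By convexity, whatever the dependence among the $R_i$,

$$
R_i\le_{\rm cx}\sigma_iG\ \text{ for all }i\quad\Longrightarrow\quad\sum_it_iR_i\le_{\rm cx}\Big(\sum_i|t_i|\sigma_i\Big)G.\tag{3.1}
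$$

Decompositions of random vectors below are understood on an extension of the probability space. Each depends only on the law of the vector being decomposed, so they can be applied successively by sampling from conditional distributions.

### 3.1 Completing a Subgaussian Vector to a Gaussian

The three lemmas in this subsection are known, and we include short proofs. Lemma 3.2 is due to van Handel [vH25], following a tensorization idea of J. Liu. Lemma 3.3 is an observation of Maurey, see [EL14]. Lemma 3.4 is the construction underlying the theorem of Hua, Song and Tudose [HST26].

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that every finitely supported $1$-subgaussian $Z$ satisfies $Z/C_0\le_{\rm cx}G$.*

*Proof:* Talagrand's comparison theorem [Ta21] states that, in every dimension, for every finite set $T$ and every $1$-subgaussian $Z$,
$$\mathbb E\max_{t\in T}\langle t,Z\rangle\le C_0\,w(T).$$
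Let $\phi=\max_j(\alpha_j+\langle\lambda_j,\cdot\rangle)$. Let $j(z)$ attain the maximum at $z/C_0$, and put $\bar\alpha=\mathbb E\alpha_{j(Z)}$. For $\zeta>0$, apply the theorem to the concatenation of $N$ independent copies of $Z$ and the set
$$T=\Big\{(\lambda_{j_1},\dots,\lambda_{j_N}):\ \tfrac1N\textstyle\sum_i\alpha_{j_i}\ge\bar\alpha-\zeta\Big\}.$$
By the law of large numbers and boundedness, the left side is at least $N\mathbb E\langle\lambda_{j(Z)},Z\rangle-o(N)$. Also $w(T)\le N(\mathbb E\phi(G)-\bar\alpha+\zeta)$. Letting $N\to\infty$ and then $\zeta\to0$ gives $\mathbb E\phi(Z/C_0)\le\mathbb E\phi(G)$. $\blacksquare$

**Lemma 3.3.** *Let $B$ be a Brownian motion in $\mathbb R^n$, and let $\Gamma_t$ be a progressively measurable matrix process with $\|\Gamma_t\|_{\rm op}\le\sigma$. Then $\int_0^1\Gamma_t\,dB_t=\frac\sigma2(G_1+G_2)$. In particular, this integral is $\le_{\rm cx}\sigma G$.*

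*Proof:* Rescale so that $\sigma=1$, and take an independent Brownian motion $B'$. By Lévy's characterization, both of
$$\int_0^1\Gamma_t\,dB_t\pm\int_0^1(I-\Gamma_t\Gamma_t^\top)^{1/2}dB'_t$$
are standard Gaussian. $\blacksquare$

**Lemma 3.4.** *Let $X$ be finitely supported with $2X\le_{\rm cx}G$, and let $B$ be a Brownian motion independent of $X$. There is a process $\Gamma_t$, a measurable function of $(t,X,B_t)$, such that $\|\Gamma_t\|_{\rm op}\le1$ and $X+\int_0^1\Gamma_t\,dB_t$ is standard Gaussian.*

*Proof:* Let $X=x_i$ with probability $p_i>0$. For affine functions $\psi_i$, put $F=\ln\sum_ip_ie^{\psi_i}$ and
$$\Phi(\psi)=\mathbb EF(G)-\sum_ip_i\psi_i(x_i).$$
We first show that $\Phi$ attains its minimum. Since $X$ is centered, adding one affine function to all the $\psi_i$ leaves $\Phi$ unchanged. So we may impose $\sum_ip_i\psi_i=0$. Then $\phi=\max_i\psi_i$ is nonnegative, and
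$$\sum_ip_i\psi_i(x_i)=\tfrac12\sum_ip_i\psi_i(2x_i)\le\tfrac12\mathbb E\phi(2X)\le\tfrac12\mathbb E\phi(G).$$
Thus $\Phi\ge\frac12\mathbb E\phi(G)+\ln\min_ip_i$. On the normalized subspace, $\mathbb E\phi(G)$ is continuous, positively homogeneous, and positive unless $\psi=0$. Hence $\Phi$ is coercive there and has a minimizer.

At the minimizer, the first-order conditions say that $e^{\psi_i-F}$ is a probability density with respect to Gaussian measure, with mean $x_i$. These densities average to $1$ under $p$, and they are log-concave because $F$ is convex.

Caffarelli's theorem [Ca00] states that a law with a log-concave density relative to Gaussian measure is the image of Gaussian measure under a $1$-Lipschitz map. Call this map $T_i$. The vector equal to $T_i(B_1)$ on $\{X=x_i\}$ is then standard Gaussian. Writing $u_i(t,x)=\mathbb ET_i(x+\sqrt{1-t}\,G)$, Itô's formula gives
$$T_i(B_1)=x_i+\int_0^1\nabla_xu_i(t,B_t)\,dB_t,$$
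and $\|\nabla_xu_i\|_{\rm op}\le1$. $\blacksquare$

Any $R\le_{\rm cx}G$ is an $L^1$ limit of finitely supported conditional expectations $\tilde R$, and these also satisfy $\tilde R\le_{\rm cx}G$. Applying Lemmas 3.4 and 3.3 to $\tilde R/2$, we obtain

$$
R=2G_0-G_1-G_2+e,\qquad\mathbb E\|e\|\le1/100.\tag{3.2}
$$

### 3.2 Extracting Atoms from a Gaussian

Lemma 3.4 writes a Gaussian as an atom plus a remainder. The remainder has smaller covariance, but the lemma gives no improvement in the convex order. We obtain one by adding independent copies and comparing quadratic variations, as in the martingale central limit theorem of [EMZ20]. The atoms are split off first, so only the remainders need to become Gaussian. This is why logarithmically many copies suffice.

**Lemma 3.5.** *Let $X$ be finitely supported with $2X\le_{\rm cx}G$ and $\mathbb EXX^\top=\rho I$. For every integer $m\ge1$ and every $\beta>0$,*
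$$G=\frac1{\sqrt m}\sum_{i=1}^mX_i+\sqrt{1-\rho}\,G'+U+e,$$
*where the $X_i$ are copies of $X$, $\;U\le_{\rm cx}\beta G$, and $\mathbb E\|e\|^2\le2n^2\exp(-m\beta^4/8)$.*

*Proof:* Take $m$ independent copies $(X_i,\Gamma_i,B_i)$ of the construction in Lemma 3.4. Their normalized sum is a standard Gaussian vector,
$$G=\frac1{\sqrt m}\sum_iX_i+\int_0^1\mathbf\Gamma_t\,d\mathbf B_t,$$
where $\mathbf\Gamma_t=m^{-1/2}[\Gamma_{1,t}\ \cdots\ \Gamma_{m,t}]$ and $\mathbf B$ is the concatenation of the $B_i$.

Put $Q_t=\mathbf\Gamma_t\mathbf\Gamma_t^\top$ and $\bar Q_t=\mathbb EQ_t$. Choose a measurable polar decomposition $\mathbf\Gamma_t=Q_t^{1/2}O_t$ with $O_tO_t^\top=I$. Then $d\tilde B_t=O_t\,d\mathbf B_t$ defines a Brownian motion in $\mathbb R^n$, and the integral above equals $\int_0^1Q_t^{1/2}d\tilde B_t$.

This integral is centered conditionally on the $X_i$, so comparing covariances gives $\int_0^1\bar Q_t\,dt=(1-\rho)I$. Since $\bar Q_t$ is deterministic,
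$$\int_0^1\bar Q_t^{1/2}d\tilde B_t=\sqrt{1-\rho}\,G'.$$

It remains to handle $D_t=Q_t^{1/2}-\bar Q_t^{1/2}$. We have $\|D_t\|_{\rm op}^2\le\|Q_t-\bar Q_t\|_{\rm op}\le1$. For fixed $t$, the matrix $Q_t$ is an average of $m$ independent matrices between $0$ and $I$. The matrix Hoeffding inequality [Tr12] therefore gives
$$\Pr[\|D_t\|_{\rm op}>\beta]\le2n\exp(-m\beta^4/8).$$
Let $U$ be the part of $\int_0^1D_t\,d\tilde B_t$ over the times with $\|D_t\|_{\rm op}\le\beta$, and let $e$ be the rest. Lemma 3.3 bounds $U$, and Itô's isometry bounds $e$. $\blacksquare$

*Proof of Theorem 3.1:* Put $\rho=(2C_0b)^{-2}$ and $X=\sqrt\rho\,Z$. By Lemma 3.2, $X$ satisfies the hypotheses of Lemma 3.5. Let $\Sigma_X$ be defined as $\Sigma$, with the support of $X$ in place of $\mathcal A$. Choose
$$\beta=\rho/32,\qquad m=\lceil16\beta^{-4}\ln(300n/\rho)\rceil,\qquad t_0=\lceil6/\rho\rceil.$$
The error in Lemma 3.5 then satisfies $\mathbb E\|e\|\le\rho/200$.

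*Step 1: contracting a Gaussian.* Apply Lemma 3.5 to $G$, then to $G'$, and so on, $t_0$ times in all. We have $(1-\rho)^{t_0/2}\le1/16$ and $\sum_{t\ge0}(1-\rho)^{t/2}\le2/\rho$. Collect the last Gaussian and all the $U$ terms into one vector $R'$. By (3.1),

$$
G=A+R'+e,\qquad A\in\Sigma_X(mt_0,\,2\sqrt m/\rho),\quad R'\le_{\rm cx}\tfrac18G,\quad\mathbb E\|e\|\le\tfrac1{100}.\tag{3.3}
$$

*Step 2: contracting a general residual.* Let $R\le_{\rm cx}G$, and apply (3.3) to each of the three Gaussians in (3.2). Their coefficients have absolute sum $4$, so

$$
R=A+R'+e,\qquad A\in\Sigma_X(3mt_0,\,8\sqrt m/\rho),\quad R'\le_{\rm cx}\tfrac12G,\quad\mathbb E\|e\|\le\tfrac1{20}.\tag{3.4}
$$

Here (3.1) merges the three remainders into one. As a result, the number of atoms grows only additively when (3.4) is repeated.

*Step 3: iterating.* Apply (3.4) to $2R'$, and continue for $j_0=\lceil\log_2(8\sqrt n)\rceil$ rounds in all. The last remainder has expected norm at most $2^{-j_0}\sqrt n\le1/8$, and the errors have total expected norm at most $1/10$. Hence
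$$\mathbb E\|R-A\|<\tfrac14\quad\text{for some random }A\in\Sigma_X(3mt_0j_0,\,16\sqrt m/\rho).$$

*Step 4: a fixed target.* Let $\|y\|=1$ and $\chi=\operatorname{sign}\langle y,G\rangle$. Since $\mathbb E[G\mid\chi]=\sqrt{2/\pi}\,\chi y$, the vector $R=\chi y/2$ satisfies $R\le_{\rm cx}G$. By Step 3, some outcome has $\|y-2\chi A\|\le1/2$.

This combination has at most $3mt_0j_0\le Cb^{10}\log^2(2nb)$ terms. Its coefficients on the support of $Z$ have absolute sum at most $32\sqrt{m/\rho}\le Cb^5\sqrt{\log(2nb)}$. Repeating on the residual, as in (2.1), completes the proof. $\blacksquare$

## 4 General Atomic Sets

We now prove Theorem 2.3(a). Assume $s_\delta<\infty$ and put
$$s=\max(1,s_\delta),\qquad J=\lceil\log_2(2/\delta)\rceil.$$
Then $s\le\min(n,2\ell s_\delta)$ and $J\le2\ell$. Since $\ell\ge2$, constant factors can be absorbed into powers of $\ell$.

### 4.1 Accumulating Entropy

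Entropy need not add under sums, because the variation of the atoms may be concentrated near a small subspace. We show that this cannot persist under repeated rescaling.

Our tool is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [Pi89]. It states that every symmetric convex body $K\subset\mathbb R^d$, with gauge $\|\cdot\|_K$, admits a positive definite $T$ such that
$$w(TK)\,\mathbb E\|T^{-1}G\|_K\le Cd\log(2d).$$
We split the spectrum of $T$, in the manner of Milman and Pisier. Let $F$ be spanned by eigenvectors for its $k$ smallest eigenvalues, and let $t$ be the largest of those eigenvalues. Then $T^2\succeq t^2P_{F^\perp}$ and $T^{-2}\succeq t^{-2}P_F$. Expected norms of centered Gaussians increase with the covariance, so

$$
\dim F=k,\qquad w(P_{F^\perp}K)\;\mathbb E\|P_FG\|_K\le Cd\log(2d).\tag{4.1}
$$

**Lemma 4.1.** *Let $V$ be a subspace of dimension $d\ge16J$, and let $k=\lfloor d/(2J)\rfloor$. There are $q\le Cs\ell^4$ and $\Delta\in[2^{-C\ell},1]$ such that $P_V\Sigma(2q,1)$ contains $2^k$ points at mutual distance at least $\Delta$.*

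*Proof:* We work inside $V$ with $\mathcal A_V=P_V\mathcal A$. Note that $k\ge\max(8,d/(4J))$. Sudakov's inequality gives a constant $C_1$ with $H(K,1/4)\le C_1w(K)^2$ for all bounded $K$. Put
$$w_0^2=\frac d{4C_1sJ},\qquad M=C_2\sqrt s\,\ell^2,\qquad q=\lceil(800M)^2\rceil,$$
where $C_2$ is a sufficiently large constant.

Starting from $T_0=I$, define for $0\le j<J$
$$\mathcal D_j=\{x\in T_j(\mathcal A_V-\mathcal A_V):\|x\|\le2\},\qquad K_j=\operatorname{conv}(\mathcal D_j)+\tfrac1{400M}\mathbb B,$$
where $\mathbb B$ is the unit ball of $V$. Let $F_j$ be the subspace given by (4.1) for $K_j$, and set
$$P_j=P_{F_j^\perp},\qquad T_{j+1}=\big(2P_j+\tfrac12P_{F_j}\big)T_j.$$

*Claim: $w(P_jK_j)>w_0$ for some $j<J$.*

Suppose not. We show by induction that $\mathcal A_V$ splits into at most $2^{jC_1w_0^2}$ parts whose images under $T_j$ have diameter at most $2$. This is clear for $j=0$. Given such a part, its image lies in a translate of $K_j$. By Sudakov's inequality, the part splits into at most $2^{C_1w_0^2}$ pieces whose images under $P_jT_j$ have diameter at most $1/2$. Their images under $T_{j+1}$ have diameter at most $2\cdot\frac12+\frac12\cdot2=2$, which completes the induction.

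The subspace $E=\bigcap_jF_j^\perp$ has dimension at least $d-Jk\ge d/2$, and $P_ET_J=2^JP_E$. Each final part therefore has a projection onto $E$ of diameter at most $2^{1-J}\le\delta$. Thus
$$H(P_E\mathcal A,\delta)\le JC_1w_0^2=\frac d{4s}<\frac{\dim E}s,$$
contradicting Definition 2.2. This proves the claim.

Fix such a $j$. By (4.1) and the choice of $C_2$,
$$\mathbb E\|P_{F_j}G\|_{K_j}\le Cd\ell/w_0\le M\sqrt k.$$
So $P_{F_j}G/\sqrt k$ lies in $2MK_j$ with probability at least $1/2$. Bounding its density by its maximum shows that it lies in any given ball of radius $1/10$ with probability at most $(\sqrt e/10)^k\le4^{-k}$. Hence $2MK_j$ contains $2^k$ points at mutual distance at least $1/10$.

By random sampling, each point of $\operatorname{conv}(\mathcal D_j)$ is within $2/\sqrt q$ of an average of $q$ points of $\mathcal D_j$. So each of our $2^k$ points is within
$$2M\Big(\frac2{\sqrt q}+\frac1{400M}\Big)\le\frac1{100}$$
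of a point of $4MT_jP_V\Sigma(2q,1)$. Since $\|T_j\|_{\rm op}\le2^J\le4/\delta$, the corresponding points of $P_V\Sigma(2q,1)$ are separated by at least $\Delta=\delta/(200M)$. $\blacksquare$

### 4.2 From Entropy to a Subgaussian Distribution

The uniform distribution on a large set can be far from subgaussian. We correct this by trading entropy against the log-determinant of the covariance. The last step of the argument is the usual duality between entropy inequalities and Laplace transforms [BG99].

**Lemma 4.2.** *Let $\mathcal B$ consist of $2^k$ points of the unit ball of $\mathbb R^d$ at mutual distance at least $\Delta$, where $k\ge8$ and $\Delta\le1$. Let $\Lambda\ge1$, $\tau=2^{-\Lambda}$ and $\eta=k/(6d\Lambda)$. There is a random vector $X\in\mathcal B$ such that:*

*(i) with $Q=\operatorname{Cov}(X)+\tau^2I$, we have $\ln\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le u^\top Qu/(4\eta)$ for all $u$;*

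*(ii) $\operatorname{Cov}(X)$ has at least $k/(8\log_2(5/\Delta))$ eigenvalues that are at least $\Delta^2/(64d)$.*

*Proof:* For a distribution $\nu$ on $\mathcal B$, write $\mathsf h(\nu)$ for its Shannon entropy in nats and $m_\nu$ for its mean. Let $X$ have a law $\pi$ that maximizes
$$\Psi(\nu)=\mathsf h(\nu)-\eta\ln\det\big(I+\tau^{-2}\operatorname{Cov}(\nu)\big).$$

For (i), put $\varphi(x)=(x-m_\pi)^\top Q^{-1}(x-m_\pi)$. Then $\operatorname{tr}(Q^{-1}\operatorname{Cov}\nu)=\mathbb E_\nu\varphi-\varphi(m_\nu)$. Since $\ln\det$ lies below its tangent at $Q$, the inequality $\Psi(\nu)\le\Psi(\pi)$ gives

$$
\mathsf h(\nu)-\eta\mathbb E_\nu\varphi+\eta\varphi(m_\nu)\le\mathsf h(\pi)-\eta\mathbb E_\pi\varphi.\tag{4.2}
$$

Dropping the nonnegative term $\eta\varphi(m_\nu)$ shows that $\pi$ maximizes $\mathsf h(\nu)-\eta\mathbb E_\nu\varphi$. Hence $\pi\propto e^{-\eta\varphi}$, and (4.2) becomes $\mathrm{KL}(\nu\|\pi)\ge\eta\varphi(m_\nu)$. By the Gibbs variational formula,
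$$\ln\mathbb Ee^{\langle u,X-m_\pi\rangle}=\max_\nu\big[\langle u,m_\nu-m_\pi\rangle-\mathrm{KL}(\nu\|\pi)\big]\le\max_z\big[\langle u,z\rangle-\eta z^\top Q^{-1}z\big]=\frac{u^\top Qu}{4\eta}.$$

For (ii), compare $\pi$ with the uniform distribution. Covariances are at most $I$, and $1+\tau^{-2}\le\tau^{-3}$. Therefore
$$\mathsf h(\pi)\ge\Psi(\pi)\ge(k-3\eta d\Lambda)\ln2=\tfrac k2\ln2.$$
Let $E$ be spanned by the eigenvectors of $\operatorname{Cov}(X)$ with eigenvalue at least $\Delta^2/(64d)$. By Markov's inequality, $\|P_{E^\perp}(X-m_\pi)\|\le\Delta/4$ with probability at least $3/4$. The points of $\mathcal B$ with this property have $\Delta/2$-separated projections onto $E$, so there are at most $(5/\Delta)^{\dim E}$ of them. Conditioning on whether $X$ is one of them, and counting in bits, we get
$$\tfrac k2\le1+\dim E\cdot\log_2(5/\Delta)+\tfrac k4.$$
Since $k\ge8$, this proves (ii). $\blacksquare$

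The bound in (ii) does not depend on $\tau$. We can therefore demand very high accuracy without shrinking the subspace that we cover.

**Proposition 4.3.** *Let $\Lambda\ge\ell$ and $\tau=2^{-\Lambda}$. Every nonzero subspace $V$ contains a subspace $E$ with $\dim E\ge c\dim V/\ell^2$ such that every unit vector of $E$ is within $\tau W_1$ of $P_V\Sigma(r_1,W_1)$, where*
$$r_1\le s\Lambda^C,\qquad W_1=2^{C\ell}\Lambda^C.$$

*Proof:* Let $d=\dim V$. If $d<16J$, take $E=V$. Since $\theta>\delta$, the convex hull of $P_V\mathcal A$ contains the ball of radius $\delta$ in $V$. By Carathéodory's theorem, each unit vector of $V$ lies in $P_V\Sigma(d+1,1/\delta)$.

Otherwise, apply Lemma 4.2 to the points from Lemma 4.1. Put $\sigma=\Delta/(8\sqrt d)\ge2^{-C\ell}$, and let $E$ be spanned by the eigenvectors of $\operatorname{Cov}(X)$ with eigenvalue at least $\sigma^2$. By (ii), $\dim E\ge cd/\ell^2$.

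Let $X'$ be an independent copy of $X$, and let $\xi$ be an independent uniform sign vector in an orthonormal basis of $V$. Define
$$Z=Q^{-1/2}\Big(\frac{X-X'}{\sqrt2}+\tau\xi\Big).$$
This vector is finitely supported and isotropic. By (i), $\tau^2Q^{-1}\preceq I$, and $\eta\le1/2$,
$$\ln\mathbb Ee^{\langle u,Z\rangle}\le\frac{\|u\|^2}{4\eta}+\frac{\|u\|^2}2\le\frac{\|u\|^2}{2\eta}.$$
So $Z$ is $b$-subgaussian with $b^2=1/\eta\le48\Lambda^2$.

For a unit vector $x\in E$, the vector $y=Q^{-1/2}x$ has norm at most $1/\sigma$. Theorem 3.1 with $\varepsilon=\tau$ approximates $y$ within $\tau/\sigma$ by at most $\Lambda^C$ support points, with coefficients of absolute sum at most $\Lambda^C/\sigma$.

Multiply this approximation by $Q^{1/2}$, whose norm is at most $2$, and discard the terms containing $\tau\xi$. The total error is at most $\tau(2+\sqrt d\,\Lambda^C)/\sigma$. Each remaining term is a multiple of a value of $X-X'$, which lies in $P_V\Sigma(4q,2)$. This gives the stated $r_1$ and $W_1$. $\blacksquare$

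### 4.3 Assembling the Subspaces

*Proof of Theorem 2.3(a):* Take $\Lambda=C_3\ell^4$ for a large constant $C_3$. Starting from $V_1=\mathbb R^n$, let $E_j\subseteq V_j$ be given by Proposition 4.3, and put $V_{j+1}=V_j\cap E_j^\perp$. Each step removes at least a $c/\ell^2$ fraction of the dimension, so $V_{N+1}=\{0\}$ for some $N\le C\ell^3$. Since
$$N\log_2(1+W_1)\le C\ell^3(\ell+\log_2\Lambda),$$
we can choose $C_3$ so that $\tau(1+W_1)^N\le1/2$.

Atoms used for $E_j$ may disturb $E_1,\dots,E_{j-1}$, but they barely affect the later subspaces. We therefore work backward. Given a unit vector $x$, put $y_{N+1}=x$. For $j=N,\dots,1$, choose $z_j\in\Sigma(r_1,W_1\|y_{j+1}\|)$ with
$$\|P_{E_j}y_{j+1}-P_{V_j}z_j\|\le\tau W_1\|y_{j+1}\|,$$
and set $y_j=y_{j+1}-z_j$.

We have $\|y_j\|\le(1+W_1)\|y_{j+1}\|$, and hence $W_1\sum_j\|y_{j+1}\|\le(1+W_1)^N$. Moreover,
$$P_{V_j}y_j=P_{V_{j+1}}y_{j+1}+\big(P_{E_j}y_{j+1}-P_{V_j}z_j\big).$$
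Summing over $j$ yields
$$\Big\|x-\sum_jz_j\Big\|=\|P_{V_1}y_1\|\le\tau(1+W_1)^N\le\tfrac12.$$
The sum uses at most $Nr_1\le s_\delta\ell^C$ atoms. Its coefficients have absolute sum at most $(1+W_1)^N\le2^\Lambda\le2^{\ell^C}$. $\blacksquare$

## 5 Discussion and Remarks

The atomic condition number describes what one atom can do for the worst target. The entropy ratio describes, up to logarithmic factors, how many atoms that target needs when they are chosen together. Sign vectors and orthogonal matrices, the two sets singled out by the experiments in [Zh19], are extreme instances of the gap between these quantities.

Theorem 2.3 can also be read as a statement about memorization. Take any class of functions bounded by $1$ and any $n$ inputs, and form $\mathcal A$ from the signed evaluation vectors divided by $\sqrt n$, taking the closure if necessary. Then the number of terms that a linear ensemble needs in order to fit all real labelings is determined by counting, whatever the base class.

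Some dependence on the dimension is necessary in Theorem 3.1. A combination of $r$ sign vectors takes at most $2^r$ distinct values. Consider a target with $t\asymp\log n$ blocks, where block $j$ has $100^j$ entries equal to $10^{-j}$. One value can be within relative error $4/5$ of the entries of at most one block. So accuracy $1/2$ forces $2^r\ge t/2$. On the other hand, we have not optimized the exponent $C$ in Theorem 2.3, and the proof gives a large value. We also do not know whether polynomially bounded coefficients always suffice.

Finally, we have not shown that the greedy algorithm finds these representations. In the generality of Theorem 2.3, the linear oracle alone cannot find them. For $\mathcal A=\{\pm e_i\}\cup n^{-1}\{\pm1\}^n$, the oracle may always return a basis vector, although the universal sparsity is polylogarithmic. It remains open whether a polynomial-time method using this oracle can attain the bound in terms of $\bar\theta$ in Corollary 2.5.

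## Appendix A: Computing the Entries of Table 1

### Standard Basis

The normalized all-ones vector attains $\theta=n^{-1/2}$. Approximating it within $1/2$ requires at least $3n/4$ basis vectors.

### Linear Codes, Sign Vectors and Polynomial Phases

Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code of dimension $k\ge1$. Assume that its automorphisms act transitively on the coordinates, and that no two coordinates agree on all codewords. Put $\mathcal A=\{\pm n^{-1/2}(-1)^x:x\in\mathcal C\}$.

A random atom has covariance $I/n$, so $\theta\ge n^{-1/2}$. The vector $e_1$ gives equality.

Coordinatewise multiplication by $(-1)^x$ preserves $\mathcal A$ for every $x\in\mathcal C$. A matrix commuting with all these maps is diagonal, and if it also commutes with the automorphisms then it is scalar. Hence $\mathcal A$ is irreducible.

For $\delta<n^{-1/2}$ we have $k\le H(\mathcal A,\delta)\le k+1$. Corollary 2.5 and Theorem 2.3(b) therefore give universal sparsity $n/k$, up to polylogarithmic factors. Sign vectors are the case $k=n$. Polynomial phases are the Reed–Muller codes, with $n=2^m$ and $k=\binom m{\le d}$.

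### Orthogonal Matrices

The value $\theta=m^{-1/2}$ is computed in [Zh19]. Left and right multiplication by orthogonal matrices act irreducibly on $\mathbb R^{m\times m}$. For a matrix $v$ of unit Frobenius norm,
$$\max_{a\in\mathcal A}\langle v,a\rangle=\frac{\|v\|_*}{\sqrt m}\ge\frac1{\sqrt m\,\|v\|_{\rm op}}.$$
A uniformly random $v$ has $\mathbb E\|v\|_{\rm op}\le C/\sqrt m$. Thus $\bar\theta\ge c$ by Jensen's inequality, and Corollary 2.5 applies.
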